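\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{Assumption}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inp}{in}
\DeclareMathOperator{\out}{out}

\newcommand\oS{\mathsf{S}}
\newcommand\oF{\mathsf{F}}
\newcommand\oN{\mathsf{N}}
\newcommand\oI{\mathsf{I}}
\newcommand\oX{\mathsf{X}}
\newcommand\oY{\mathsf{Y}}
\newcommand\oE{\mathsf{E}}
\newcommand\cC{\mathcal{C}}
\newcommand\RR{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A Tight Lower Bound for Randomized Gauss-Seidel Iterations\\
of Non-Expansive Operators on Smooth Strongly Convex Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

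\begin{document}
\maketitle

\begin{abstract}
Consider $n$ agents that minimize a strongly convex sum of smooth convex costs through gradient and proximal queries. The asynchronous ADMM of Iutzeler, Bianchi, Ciblat and Hachem does so by updating random blocks of a non-expansive operator. We determine, up to a numerical factor, the best dimension-free speed that this principle can deliver. The result covers all operators with a fixed query pattern and a stable estimate of the minimizer, all orthogonal block decompositions and all i.i.d.\ activation laws. Speed is measured by the time needed to halve the weighted distance to the fixed points. When the costs share the same constants, with condition number $\kappa$, and agent $v$ answers one query every $\tau_v\geq1$ iterations on average, the optimal time is of the order of $\max_v\tau_v$ plus $\sqrt\kappa$ times the root mean square of the $\tau_v$. Every such method therefore needs $\Omega(n\sqrt\kappa)$ queries per halving. This is the deterministic order, whereas unrestricted randomized methods reach $n+\sqrt{n\kappa}$. The bound is attained by the asynchronous ADMM on a star, with parameters tuned edge by edge.
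\end{abstract}

\section{Introduction}

Let $V$ be a set of $n\geq2$ agents who must solve
\begin{equation}
\label{eq:pb}
\min_{x\in\oX}\ \frac\mu2\|x\|^2+\sum_{v\in V}h_v(x)
\end{equation}
on $\oX=\RR^d$. Here $\mu>0$, and $h_v$ is a convex function with a $\beta_v$-Lipschitz gradient which only agent $v$ can evaluate. In this introduction we take $\beta_v=\beta$ for all $v$. The objective is then a sum of $n$ costs $h_v+\frac{\mu}{2n}\|\cdot\|^2$ with condition number $\kappa=1+n\beta/\mu$.

A synchronous algorithm advances at the pace of its slowest agent. Iutzeler, Bianchi, Ciblat and Hachem~\cite{IBCH} proposed a general way around this difficulty. One encodes the solutions as fixed points of a firmly non-expansive operator, and one updates a single random block of variables at a time. They proved that these \emph{randomized Gauss-Seidel} iterations converge almost surely, and derived from the Douglas-Rachford operator an asynchronous Alternating Direction Method of Multipliers (ADMM). The principle was extended to averaged operators and to random sets of blocks in~\cite{BHI,CP1}. It leaves the designer free to choose the operator, the blocks and the probabilities. We ask how much speed this freedom can buy.

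Three lines of work bear on the question. The first gives upper bounds. Combettes and Pesquet~\cite{CP2} proved linear rates for such iterations, and observed that under uniform sampling their bound per unit of work is no better than for full updates. This compares two guarantees, and does not exclude a faster operator. The second line concerns the query complexity of finite sums. Woodworth and Srebro~\cite{WS} showed that reducing the error by a constant factor takes of the order of $n\sqrt\kappa$ queries for deterministic algorithms and $n+\sqrt{n\kappa}$ for randomized ones; see also~\cite{LZ,WZ}. The randomized order is reached by Point-SAGA~\cite{Defazio}, which queries the proximity operator of one random agent per step. To our knowledge, $n+\sqrt{n\kappa}$ is the best lower bound available for the principle of~\cite{IBCH} as a whole. The third line studies workers of unequal speeds~\cite{TR}. It deals with noisy gradients, and does not address proximal splitting.

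\noindent{\bf Contributions.} We consider the schemes obtained by i.i.d.\ block activation of a time-invariant non-expansive operator. The operator may be nonlinear and may chain any number of queries, provided that the pattern of these queries is fixed and that the minimizer can be stably estimated near the fixed points. Suppose that agent $v$ answers on average at most one query every $\tau_v\geq1$ iterations. We prove that the smallest dimension-free time in which such a scheme can halve its distance to the fixed points, in the weighted norm of~\cite{IBCH}, is of the order of
\begin{equation}
\label{eq:rms}
\max_v\tau_v+\sqrt\kappa\,\Bigl(\frac1n\sum_{v}\tau_v^2\Bigr)^{1/2}.
\end{equation}
The result extends to unequal $\beta_v$. It raises the lower bound for this class from $n+\sqrt{n\kappa}$ to $n\sqrt\kappa$ queries, a factor of order $\sqrt n$ when $\kappa\geq n$. The matching upper bound is reached by the algorithm of~\cite{IBCH} on a star, once its penalties and the shares of the quadratic term are tuned for each edge.

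The main step holds for every non-expansive operator with a fixed point. We show that the random waiting time of a block activated with probability $p$ can be traded for a \emph{deterministic} delay of order $1/p$. The mean iterate can then be approximated by querying the agents in an order fixed in advance, which an adversary can exploit.
\smallskip

Section~\ref{sec:model} defines the class of schemes. Section~\ref{sec:derand} removes the randomness, and Section~\ref{sec:batch} builds hard costs for a prescribed order of queries. The lower bound follows in Section~\ref{sec:main} and the upper bound in Section~\ref{sec:admm}. Section~\ref{sec:cons} works out some special cases.

\subsection*{Notations}

We write $\prox_{h,\rho}(y)=\argmin_x h(x)+\frac\rho2\|x-y\|^2$. A product $\oY=\oY_1\times\cdots\times\oY_L$ of Euclidean spaces has the norm $\|\zeta\|^2=\sum_\ell\|\zeta_\ell\|^2$. An operator $\oS=(\oS_1,\ldots,\oS_L)$ on $\oY$ is \emph{non-expansive} if it is $1$-Lipschitz for this norm. Its set $\fix(\oS)$ of fixed points is then closed and convex. Logarithms are natural, $\max\emptyset=0$ and $\min\emptyset=\infty$.

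\section{Randomized Gauss-Seidel Schemes}
\label{sec:model}

Fix $\mu>0$ and $\beta_v>0$ for $v\in V$. An \emph{instance} is a family $(h_v)$ as in~\eqref{eq:pb}, in any dimension $d$. Its minimizer is denoted by $x^\star$. It is \emph{normalized} if $\|\nabla h_v(0)\|\leq1$ for all $v$. A \emph{query} to agent $v$ is a pair $(y,\rho)\in\oX\times(0,\infty)$, and the answer is
\[
\bigl(h_v(y),\ \nabla h_v(y),\ \prox_{h_v,\rho}(y)\bigr).
\]
One query also suffices to evaluate the proximity operator of $h_v+\frac a2\|\cdot\|^2$ for any $a\geq0$.

\subsection{Schemes}

A \emph{scheme} has $L$ blocks and an i.i.d.\ sequence $(\xi^k)_{k\geq1}$ of possibly empty subsets of $\{1,\ldots,L\}$, with $p_\ell=\PP[\ell\in\xi^1]>0$. It also has a finite ordered set $\cC$ of \emph{calls}. Each call $c$ is addressed to an agent $v(c)$. It has two sets of blocks $\inp(c)$ and $\out(c)$, and a set of earlier calls named its \emph{parents}. Every parent $c'$ of $c$ satisfies
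\begin{equation}
\label{eq:parents}
\inp(c')\subset\inp(c),\qquad\out(c')\supset\out(c).
\end{equation}
These data do not depend on $d$.

For each $d$, the scheme specifies a product of Euclidean spaces $\oY=\oY_1\times\cdots\times\oY_L$ and the following rules, applied at any $\zeta\in\oY$.
\begin{itemize}
\item The query of a call $c$ is a function of $(\zeta_\ell)_{\ell\in\inp(c)}$ and of the answers to its parents.
\item The block $\oS_\ell(\zeta)\in\oY_\ell$ is a function of $\zeta$ and of the answers to the calls $c$ such that $\ell\in\out(c)$.
\item The estimate $\hat x(\zeta)\in\oX$ is a function of $\zeta$ and of all the answers.
\end{itemize}
These functions are deterministic and do not depend on the instance. They are otherwise arbitrary, and may be tuned to $\mu$, $(\beta_v)$ and $(p_\ell)$. Condition~\eqref{eq:parents} only says that $\inp(c)$ and $\out(c)$ include indirect dependencies. The iterations are
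\begin{equation}
\label{eq:gs}
\zeta^{k+1}_\ell=
\begin{cases}
\oS_\ell(\zeta^k)&\text{if }\ell\in\xi^{k+1},\\
\zeta^k_\ell&\text{otherwise.}
\end{cases}
\end{equation}
We use the weighted norm introduced in~\cite{IBCH} and the associated distance,
\[
\tn{\zeta}^2=\sum_{\ell}\frac{\|\zeta_\ell\|^2}{p_\ell},\qquad
D(\zeta)=\min_{\zeta^\star\in\fix(\oS)}\tn{\zeta-\zeta^\star}.
\]
\begin{hyp}
\label{hyp:S}$ $\\
{\it i)} For every instance, $\oS$ is non-expansive and $\fix(\oS)\neq\emptyset$.\\
{\it ii)} There is $\Gamma<\infty$ such that, for all normalized instances in all dimensions and all $\zeta$,
\[
D(0)\leq\Gamma\quad\text{and}\quad\|\hat x(\zeta)-x^\star\|\leq\Gamma D(\zeta).
\]
\end{hyp}
The second condition ties the fixed points to Problem~\eqref{eq:pb}. The value of $\Gamma$ plays no role in our bounds.

\subsection{Loads}

An implementation that executes $c$ whenever a block of $\out(c)$ is active does so with probability at least $\max_{\ell\in\out(c)}p_\ell$. One that stores the answer, and refreshes it whenever a block of $\inp(c)$ is active, does so with probability at least $\max_{\ell\in\inp(c)}p_\ell$. We only charge the smaller amount,
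\[
q(c)=\min\Bigl(\max_{\ell\in\inp(c)}p_\ell,\ \max_{\ell\in\out(c)}p_\ell\Bigr).
\]
The \emph{load} of agent $v$ is $q_v=\sum_{c:\,v(c)=v}q(c)$. Communications and all other computations are free. The speeds of the agents are described by numbers $\tau_v\in(0,\infty)$.
\begin{hyp}
\label{hyp:load}
For all $v\in V$, $q_v\leq1/\tau_v$.
\end{hyp}

\begin{example}
\label{ex:admm}
In the asynchronous ADMM of~\cite{IBCH}, the blocks correspond to subsets $A_1,\ldots,A_L$ of $V$. Each agent $v$ has one call $c$, with $\inp(c)=\out(c)=\{\ell:v\in A_\ell\}$.
\end{example}
\begin{example}
A block may query several agents in turn, or run a fixed number of steps of an inner algorithm. Other blocks may need no query at all, and be activated much more often at no charge.
\end{example}

Our bounds are expressed through
\begin{gather*}
b_v=\min\Bigl(\beta_v,\sum_{u\neq v}\beta_u\Bigr),\qquad
\Lambda=\Bigl(\frac1\mu\sum_vb_v\tau_v^2\Bigr)^{1/2},\\
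H=\max_v\tau_v+\Lambda .
\end{gather*}
At most one agent has $b_v<\beta_v$, and for this agent $b_v=\sum_{u\neq v}b_u$. Setting $B=\sum_vb_v$, we thus have in all cases
\begin{equation}
\label{eq:balance}
b_v\leq B/2\quad\text{for all }v.
\end{equation}

\section{From Random Activations to Fixed Delays}
\label{sec:derand}

In this section, only Assumption~\ref{hyp:S}{\it i)} is needed. For $\zeta^\star\in\fix(\oS)$, taking expectations block by block in~\eqref{eq:gs} gives the identity used in~\cite{IBCH}:
\begin{multline}
\label{eq:fejer}
\EE\bigl[\tn{\zeta^{k+1}-\zeta^\star}^2\,\big|\,\zeta^k\bigr]
=\tn{\zeta^k-\zeta^\star}^2\\
+\|\oS(\zeta^k)-\zeta^\star\|^2-\|\zeta^k-\zeta^\star\|^2 .
\end{multline}
Fix $\zeta^0$, and set $D_0=D(\zeta^0)$ and $M_\ell(k)=\EE\|\zeta^k_\ell-\zeta^0_\ell\|^2$. If $\zeta^\star$ is the fixed point nearest to $\zeta^0$, then~\eqref{eq:fejer} yields $\EE\tn{\zeta^k-\zeta^\star}^2\leq D_0^2$. Hence $\sum_\ell M_\ell(k)/p_\ell\leq4D_0^2$.

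\subsection{Delayed iterations}

Let $\pi_\ell$ be the smallest power of two such that $\pi_\ell\geq1/p_\ell$. We give block $\ell$ the \emph{delay} $\delta_\ell=2\pi_\ell$. Since $\delta_\ell\leq4/p_\ell$,
\begin{equation}
\label{eq:M}
\sum_\ell\delta_\ell M_\ell(k)\leq16D_0^2 .
\end{equation}
Using the same activations as in~\eqref{eq:gs}, define points $\zeta^{k,t}$ for integers $k,t\geq0$ by $\zeta^{0,t}=\zeta^0$ and
\[
\zeta^{k+1,t}_\ell=
\begin{cases}
\oS_\ell(\zeta^{k,t-\delta_\ell})&\text{if }\ell\in\xi^{k+1}\text{ and }t\geq\delta_\ell,\\
\zeta^{k,t}_\ell&\text{otherwise.}
\end{cases}
\]
One can view $t$ as a time budget, of which each nested evaluation of $\oS_\ell$ consumes $\delta_\ell$. We have $\zeta^{k,t}_\ell=\zeta^0_\ell$ if $t<\delta_\ell$, and $\zeta^{k,t}=\zeta^k$ if $t\geq k\max_\ell\delta_\ell$. The next two lemmas show that a budget of order $k$ already gives a good approximation of the mean iterate. The exponential weight is borrowed from the Combes-Thomas method~\cite{CT}.

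\begin{lemma}
\label{lem:delay}
Set $\Delta_\ell(k,t)=\EE\|\zeta^k_\ell-\zeta^{k,t}_\ell\|^2$. Let $\theta\geq0$ satisfy $\theta\delta_\ell\leq1$ for all $\ell$. Then
\[
\Phi_k\triangleq\sum_\ell\frac1{p_\ell}\sum_{t\geq0}e^{\theta t}\Delta_\ell(k,t+\delta_\ell)
\leq48\,k\,e^{8\theta k}D_0^2 .
\]
\end{lemma}
\begin{proof}
All sums have finitely many non-zero terms. As $\xi^{k+1}$ is independent of $\xi^1,\ldots,\xi^k$,
\begin{multline*}
\Delta_\ell(k+1,t+\delta_\ell)=(1-p_\ell)\Delta_\ell(k,t+\delta_\ell)\\
+p_\ell\,\EE\|\oS_\ell(\zeta^k)-\oS_\ell(\zeta^{k,t})\|^2 .
\end{multline*}
The point $\zeta^{k,t}$ in the last term is the same for all $\ell$. We may therefore divide by $p_\ell$, sum over $\ell$ and use the non-expansiveness of $\oS$. Summing also over $t$ gives
\[
\Phi_{k+1}-\Phi_k\leq\sum_\ell\sum_{t\geq0}e^{\theta t}\bigl(\Delta_\ell(k,t)-\Delta_\ell(k,t+\delta_\ell)\bigr).
\]
Since $\Delta_\ell(k,t)=M_\ell(k)$ for $t<\delta_\ell$, the inner sum equals
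\[
M_\ell(k)\sum_{t<\delta_\ell}e^{\theta t}
+(e^{\theta\delta_\ell}-1)\sum_{t\geq0}e^{\theta t}\Delta_\ell(k,t+\delta_\ell).
\]
The first term is at most $3\delta_\ell M_\ell(k)$, and $e^{\theta\delta_\ell}-1\leq2\theta\delta_\ell\leq8\theta/p_\ell$. By~\eqref{eq:M}, $\Phi_{k+1}\leq(1+8\theta)\Phi_k+48D_0^2$. The claim follows from $\Phi_0=0$.
\end{proof}

Given integers $K,T\geq1$, define two deterministic maps on $\oY$ by
\[
\oF_1(\zeta^0)=\frac1T\sum_{t=0}^{T-1}\EE\,\zeta^{K,t},\qquad
\oF_2(\zeta^0)=\EE\,\zeta^{K,T}.
\]
\begin{lemma}
\label{lem:approx}$ $\\
{\it i)} $\tn{\oF_1(\zeta^0)-\EE\zeta^K}^2\leq64KD_0^2/T$.\\
{\it ii)} If $T\geq\max_\ell\delta_\ell$ and $\theta$ is as in Lemma~\ref{lem:delay}, then
\[
\tn{\oF_2(\zeta^0)-\EE\zeta^K}^2\leq144Ke^{\theta(8K-T)}D_0^2 .
\]
\end{lemma}
\begin{proof}
{\it i)} By convexity, the left-hand side is at most
\[
\frac1T\sum_\ell\frac1{p_\ell}\sum_{t<T}\|\EE[\zeta^K_\ell-\zeta^{K,t}_\ell]\|^2 .
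\]
The terms with $t\geq\delta_\ell$ contribute at most $48KD_0^2/T$, by Lemma~\ref{lem:delay} with $\theta=0$. When $t<\delta_\ell$, the random vector is $\zeta^K_\ell-\zeta^0_\ell$. It vanishes unless block $\ell$ has been activated, an event of probability at most $Kp_\ell$. By the Cauchy-Schwarz inequality, the squared norm of its mean is at most $Kp_\ell M_\ell(K)$. By~\eqref{eq:M}, these terms contribute at most $16KD_0^2/T$.

{\it ii)} The left-hand side is at most $\sum_\ell\Delta_\ell(K,T)/p_\ell$. Keeping only the terms $t=T-\delta_\ell$ in $\Phi_K$ shows that this sum is at most $e^{1-\theta T}\Phi_K$.
\end{proof}

\subsection{Deterministic implementation}

A \emph{batch algorithm} is a deterministic algorithm, defined in every dimension, that sends $m$ successive batches of queries and then outputs a point of $\oX$. All queries of batch $i$ go to one agent $v_i$, and may depend on the answers to earlier batches. The sequence $v_1,\ldots,v_m$ depends neither on the instance nor on $d$, and the batch sizes are bounded uniformly in $d$.

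Batches allow us to treat all realizations of the activations at once. We schedule them with dyadic periods, a device also used for quantum algorithms with several oracles~\cite{BJY}.

\begin{lemma}
\label{lem:schedule}
Let $\oF$ be $\oF_1$ or $\oF_2$, and let $\oF^J$ be its $J$th iterate. The point $\hat x(\oF^J(0))$ is the output of a batch algorithm that sends at most $2JTq_v+2|\cC|$ batches to each agent $v$, and at most $2|\cC|$ batches if $Tq_v<1$.
\end{lemma}
\begin{proof}
For a call $c$, set
\[
\pi^{\rm in}(c)=\min_{\ell\in\inp(c)}\pi_\ell,\qquad
\pi^{\rm out}(c)=\min_{\ell\in\out(c)}\pi_\ell,
\]
and let $\pi(c)$ be the larger of the two. Then $1/\pi(c)\leq q(c)$. Say that $c$ is \emph{early} if $\pi^{\rm in}(c)\geq\pi^{\rm out}(c)$, and \emph{late} otherwise. By~\eqref{eq:parents}, a parent $c'$ of an early call $c$ is early and satisfies $\pi(c')\geq\pi(c)$. A late parent $c'$ of a late call $c$ satisfies $\pi(c')\leq\pi(c)$.

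Say that $c$ is \emph{dormant} if $\pi(c)>T$. The input blocks of an early dormant call have $\delta_\ell>T$. They remain equal to zero in all points $\zeta^{k,t}$ with $t\leq T$, throughout the $J$ applications of $\oF$. The parents of such a call are also early and dormant. We execute these calls once, at the outset.

We now describe one application of $\oF$ at a known point $\zeta^0$. For $t\leq T$, let $Z_t$ be the family of the points $\zeta^{k,t}$, for all $k\leq K$ and all values of $(\xi^1,\ldots,\xi^K)$. It has at most $(K+1)2^{LK}$ members. We proceed in instants $s=0,\ldots,T$. At instant $s$, we go through the non-dormant calls such that $\pi(c)$ divides $s$, in the order of $\cC$, and send one possibly empty batch for each of them. The timetable is as follows.
\begin{enumerate}
\item[a)] A non-dormant early call $c$ is executed on $Z_t$ at the largest multiple of $\pi(c)$ that is at most $t$.
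\item[b)] If $t+\pi(c)\leq T$, a late call $c$ is executed on $Z_t$ at the smallest multiple of $\pi(c)$ that is at least $t$.
\item[c)] Block $\ell$ of the points of $Z_t$ is known from the start if $t<\delta_\ell$. Otherwise it is computed at the end of instant $t-\pi_\ell$.
\end{enumerate}
Let us check that each step uses only what precedes it.

In a), the instant exceeds $t-\pi(c)$, which is at least $t-\pi_\ell$ for all $\ell\in\inp(c)$. The input blocks are thus known. A parent is either dormant, or has a period which is a multiple of $\pi(c)$. In both cases it has already been executed.

In b), the instant is at least $t$, so the points of $Z_t$ and the answers to the early calls are known. The period of a late parent divides $\pi(c)$, so this parent has been executed as well.

In c), the block equals either $\zeta^0_\ell$ or the value of $\oS_\ell$ at a point of $Z_{t'}$, where $t'=t-2\pi_\ell$. These points and their early calls are known by the end of instant $t'$. A late call with $\ell\in\out(c)$ has $\pi(c)\leq\pi_\ell$. It is therefore executed on $Z_{t'}$ no later than instant $t'+\pi_\ell=t-\pi_\ell$.

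After instant $T$, the point $\oF(\zeta^0)$ is obtained as an average of known points. Each non-dormant call has used at most $T/\pi(c)+1\leq2Tq(c)$ batches. If $Tq_v<1$, all calls to $v$ are dormant. Finally, the initial calls and the evaluation of $\hat x$ take at most $2|\cC|$ batches in total.
\end{proof}

\section{Hard Costs for a Prescribed Order}
\label{sec:batch}

The deterministic bound of~\cite{WS} counts all queries together. We need a bound that keeps a separate count for each agent and allows proximal queries. Fix a sequence $v_1,\ldots,v_m$ in which each $v$ occurs at most $N_v$ times, and set
\begin{equation}
\label{eq:W}
W=\Bigl(\frac1\mu\sum_v\frac{b_v}{(N_v+1)^2}\Bigr)^{1/2}.
\end{equation}
We obtain the costs by duality, in the spirit of performance estimation~\cite{DT}.

\begin{lemma}
\label{lem:hard}
There exist a Euclidean space with an orthogonal decomposition $\oE=\oE_0\oplus\cdots\oplus\oE_m$, a unit vector $\mathbf e\in\oE_0$ and symmetric operators $0\preceq Q_v\preceq b_v\oI$ on $\oE$ with the following properties.\\
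{\it i)} For $i=1,\ldots,m$, $Q_{v_i}$ leaves $\oE_0\oplus\cdots\oplus\oE_{i-1}$ invariant.\\
{\it ii)} The projection of $(\mu\oI+\sum_vQ_v)^{-1}\mathbf e$ on $\oE_m$ has squared norm at least $c_0e^{-17/W}$, where $c_0>0$ depends only on $\mu$ and $(b_v)$.
\end{lemma}
\begin{proof}
For each $v$, cut $\{0,\ldots,m\}$ between $i-1$ and $i$ whenever $v_i=v$. This produces at most $N_v+1$ intervals, called the intervals of $v$. Set
\[
\varepsilon=\frac{B\,e^{-17/W}}{\mu(B+2\mu)} .
\]
An \emph{atom} is a triple $(i,x,g)\in\{0,\ldots,m\}\times\RR\times\RR^V$ such that $\mu x+\sum_vg_v=0$. Its \emph{score} is the vector indexed by the pairs $(v,I)$, where $I$ is an interval of $v$, whose entries are
\[
1_{\{i\in I\}}\Bigl(xg_v-\frac{g_v^2}{b_v}\Bigr)+1_{\{0\in I\}}1_{\{i=m\}}\frac{x^2}\varepsilon .
\]
We claim that some finite sum of scores has only positive entries. The first two steps prove this by contradiction.

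{\it Step 1: multipliers.} Scores are homogeneous of degree two in $(x,g)$, so their finite sums form a convex cone. Suppose that it misses the open positive orthant. By separation, some non-zero vector $(y_{v,I})\geq0$ has a non-positive inner product with every score. Write $y^i_v=y_{v,I}$ for the interval $I$ of $v$ containing $i$, and let $Y=\sum_vy^0_v$. For every atom with $x=1$,
\begin{equation}
\label{eq:sep}
\sum_vy^i_v\Bigl(g_v-\frac{g_v^2}{b_v}\Bigr)+1_{\{i=m\}}\frac Y\varepsilon\leq0 .
\end{equation}
If $y^i_u=0$ for some $u$, take $g_v=b_v/2$ for $v\neq u$ and let $g_u$ enforce the constraint. Then~\eqref{eq:sep} forces $y^i=0$. Each vector $y^i$ is thus either zero or positive. The vectors $y^{i-1}$ and $y^i$ agree outside coordinate $v_i$, and $n\geq2$. Since the $y^i$ are not all zero, they are all positive.

Now choose
\[
\bar y_i=\frac{B+2\mu}{\sum_vb_v/y^i_v},\qquad
g_v=\frac{b_v}2\Bigl(1-\frac{\bar y_i}{y^i_v}\Bigr).
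\]
Then $\sum_vg_v=-\mu$, and the $v$th term of the sum in~\eqref{eq:sep} equals $b_v(y^i_v-\bar y_i)^2/(4y^i_v)+\bar y_ig_v$. Hence
\begin{equation}
\label{eq:dual}
\sum_vb_v\frac{(y^i_v-\bar y_i)^2}{4y^i_v}+1_{\{i=m\}}\frac Y\varepsilon\leq\mu\bar y_i .
\end{equation}
Let $\eta^i_v=\log y^i_v$ and $\gamma_i=\log\bar y_i$. We have $\bar y_m\geq Y/(\mu\varepsilon)$ by~\eqref{eq:dual}, and $\bar y_0\leq(B+2\mu)Y/B$ by definition. Therefore
\begin{equation}
\label{eq:far}
\gamma_m-\gamma_0\geq17/W .
\end{equation}
Dividing~\eqref{eq:dual} by $\bar y_i$ and using $e^a+e^{-a}-2\geq a^2$, we also get
\begin{equation}
\label{eq:close}
\sum_vb_v(\eta^i_v-\gamma_i)^2\leq4\mu\quad\text{for all }i.
\end{equation}

{\it Step 2: the multipliers cannot grow that much.} For $v\neq v_i$ we have $\eta^i_v=\eta^{i-1}_v$. By~\eqref{eq:balance}, these agents have total weight $\sum_{v\neq v_i}b_v\geq B/2$. The triangle inequality and~\eqref{eq:close} give
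\[
\sqrt{B/2}\,|\gamma_i-\gamma_{i-1}|\leq4\sqrt\mu .
\]
Every $s\in[\gamma_0,\gamma_m]$ thus satisfies $\sqrt B\,|s-\gamma_i|\leq2\sqrt{2\mu}$ for some $i$. Let $P_v=\{\eta^0_v,\ldots,\eta^m_v\}$, a set of at most $N_v+1$ points. Using~\eqref{eq:close} again,
\begin{equation}
\label{eq:cover}
\sum_vb_v\dist(s,P_v)^2\leq(2+2\sqrt2)^2\mu\leq24\mu .
\end{equation}
Split $[\gamma_0,\gamma_m]$ into at most $N_v+1$ segments according to the nearest point of $P_v$. On a segment of length $a$, the integral of $\dist(\cdot,P_v)^2$ is at least $a^3/12$. By convexity of $a\mapsto a^3$, the mean of $\dist(\cdot,P_v)^2$ over $[\gamma_0,\gamma_m]$ is at least $(\gamma_m-\gamma_0)^2/(12(N_v+1)^2)$. Averaging~\eqref{eq:cover} yields $(\gamma_m-\gamma_0)^2W^2\leq288<17^2$. This contradicts~\eqref{eq:far} and proves the claim.

{\it Step 3: the operators.} Take finitely many atoms whose total score is positive. Each atom satisfies $\sum_v(xg_v-g_v^2/b_v)\leq0$. Summing all entries of the total score shows that some atom has $i=m$ and $x\neq0$. After a common rescaling, the sum of $x^2$ over the atoms with $i=m$ equals $\varepsilon$.

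Let $\oE$ have an orthonormal basis made of $\mathbf e\in\oE_0$ and of one vector of $\oE_i$ for each atom with index $i$. Define $\mathbf x,\mathbf g_v\in\oE$ as follows. Their coordinates along the vector of an atom $(i,x,g)$ are $x$ and $g_v$. Their coordinates along $\mathbf e$ are $\alpha$ and $b_v\alpha/2$, where $\alpha=2/\sqrt{\min_ub_u}$. Denote by $\mathbf g_{v,I}$ the projection of $\mathbf g_v$ on $\bigoplus_{i\in I}\oE_i$. For every interval $I$ of $v$,
\[
\langle\mathbf x,\mathbf g_{v,I}\rangle-\|\mathbf g_{v,I}\|^2/b_v>0 .
\]
Indeed, if $0\notin I$ the left-hand side is the entry $(v,I)$ of the total score. If $0\in I$, it is that entry plus $b_v\alpha^2/4-1\geq0$. Set
\[
Q_v=\sum_{I}\frac{\mathbf g_{v,I}\,\mathbf g_{v,I}^T}{\langle\mathbf x,\mathbf g_{v,I}\rangle},
\]
where $I$ ranges over the intervals of $v$. The terms act on orthogonal subspaces, so $0\preceq Q_v\preceq b_v\oI$ and {\it i)} holds. Moreover $Q_v\mathbf x=\mathbf g_v$, whence $(\mu\oI+\sum_vQ_v)\mathbf x=(\mu+B/2)\alpha\,\mathbf e$. The squared norm in {\it ii)} is thus at least $\varepsilon/((\mu+B/2)\alpha)^2$.
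\end{proof}

The subspaces $\oE_i$ can be hidden by the classical resisting oracle argument~\cite{NY,WS}.

\begin{lemma}
\label{lem:batch}
Consider a batch algorithm that sends at most $N_v$ batches to each agent $v$. On some normalized quadratic instance, its output $x$ satisfies $\|x-x^\star\|^2\geq c_0e^{-17/W}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:hard} to the sequence of agents of the algorithm. Take $d$ larger than $\dim\oE$ plus the uniform bound on the total number of queries. For a linear isometry $U:\oE\to\RR^d$, the functions
\[
h_v(y)=\tfrac12\langle U^Ty,Q_vU^Ty\rangle-\tfrac1n\langle U\mathbf e,y\rangle
\]
form a normalized instance, with $x^\star=U(\mu\oI+\sum_vQ_v)^{-1}\mathbf e$.

We construct $U$ while the algorithm runs. When batch $i$ is received, we define $U$ on $\oE_{i-1}$, with a range orthogonal to the previous ranges and to all query points received so far. When the output is received, we define $U$ on $\oE_m$ in the same way, with a range also orthogonal to the output.

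The query points of batch $i$ are then orthogonal to $U(\oE_i\oplus\cdots\oplus\oE_m)$. By Lemma~\ref{lem:hard}{\it i)}, $h_{v_i}$ is the sum of a non-negative quadratic form on this subspace and of a function of the projection on $U(\oE_0\oplus\cdots\oplus\oE_{i-1})$. Deleting the first part changes neither the value, nor the gradient, nor the proximal point at these queries. The answers can therefore be computed from the part of $U$ already defined, and they are correct for the final instance. Since the output is orthogonal to $U\oE_m$, Lemma~\ref{lem:hard}{\it ii)} concludes the proof.
\end{proof}

\section{The Lower Bound}
\label{sec:main}

An integer $K\geq1$ is a \emph{halving time} of a scheme if
\[
\EE\,D(\zeta^K)^2\leq\tfrac14D(\zeta^0)^2
\]
for all instances, in all dimensions, and all $\zeta^0$. The scheme has \emph{rate} $r\in(0,1]$ if there is $C<\infty$ such that
\begin{equation}
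\label{eq:rate}
\EE\,D(\zeta^k)^2\leq C(1-r)^kD(\zeta^0)^2
\end{equation}
for all $k$, with the same uniformity.

\begin{theo}[Main result]
\label{theo:main}
Consider a scheme satisfying Assumptions~\ref{hyp:S} and~\ref{hyp:load}.\\
{\it i)} Every halving time satisfies $K\geq10^{-5}H$.\\
{\it ii)} Every rate $r\leq\min_\ell p_\ell$ satisfies $1/r\geq H/409$, whatever the constant $C$.
\end{theo}
\begin{proof}
Suppose first that, for some $K$, $T$ and $\chi\in(0,1)$, one of the maps $\oF\in\{\oF_1,\oF_2\}$ satisfies $D(\oF(\zeta))\leq\chi D(\zeta)$ for all instances and all $\zeta$. We claim that
\begin{equation}
\label{eq:key}
Tq_v\geq1\ \text{ for all }v,\qquad\Lambda\log(1/\chi)\leq17\,T .
\end{equation}
By Assumption~\ref{hyp:S}{\it ii)}, $\|\hat x(\oF^J(0))-x^\star\|\leq\Gamma^2\chi^J$ on every normalized instance. Lemmas~\ref{lem:schedule} and~\ref{lem:batch} give
\begin{equation}
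\label{eq:compare}
\Gamma^4\chi^{2J}\geq c_0e^{-17/W_J}\quad\text{for all }J\geq1,
\end{equation}
where $W_J$ is given by~\eqref{eq:W} for any upper bounds $N_v$ on the numbers of batches in Lemma~\ref{lem:schedule}. If $Tq_v<1$ for some $v$, we may take $N_v=2|\cC|$ for this agent. Then $W_J$ stays bounded away from zero, and~\eqref{eq:compare} fails for large $J$. This proves the first part of~\eqref{eq:key}. Next take $N_v=2JT/\tau_v+2|\cC|$ for all $v$, so that $JW_J\to\Lambda/(2T)$. Taking logarithms in~\eqref{eq:compare}, dividing by $J$ and letting $J\to\infty$ proves the second part.

Note that $D$ is convex and $1$-Lipschitz for $\tn{\cdot}$. In particular, $D(\EE\zeta^K)^2\leq\EE\,D(\zeta^K)^2$.

{\it i)} Take $T=1024K$. By Lemma~\ref{lem:approx}{\it i)},
\[
D(\oF_1(\zeta^0))\leq D(\EE\zeta^K)+\tfrac14D_0\leq\tfrac34D_0 .
\]
By~\eqref{eq:key}, $\tau_v\leq1/q_v\leq T$ and $\Lambda\leq17T/\log(4/3)\leq60T$. Hence $H\leq61\cdot1024K\leq10^5K$.

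{\it ii)} Take $\theta=r/4$, so that $\theta\delta_\ell\leq r/p_\ell\leq1$. Take $T=12K$ with $K$ large. By~\eqref{eq:rate} and Lemma~\ref{lem:approx}{\it ii)}, $D(\oF_2(\zeta^0))\leq\chi D_0$ with
\[
\chi=\bigl(\sqrt C+12\sqrt K\bigr)e^{-rK/2}<1 .
\]
Dividing the second inequality of~\eqref{eq:key} by $K$ and letting $K\to\infty$ gives $\Lambda\leq408/r$. The first inequality shows that $q_v>0$. A positive load is at least $\min_\ell p_\ell\geq r$, so $\tau_v\leq1/r$. Hence $H\leq409/r$.
\end{proof}

The condition $r\leq\min_\ell p_\ell$ is automatic if, for some instance, $\fix(\oS)$ is bounded and no $\oY_\ell$ is reduced to zero. Indeed, block $\ell$ can then be started away from the $\ell$th blocks of all fixed points, and it stays there for $k$ steps with probability at least $(1-p_\ell)^k$. Without this condition, part~{\it i)} still applies with $K=\lceil\log(4C)/r\rceil$, where we may assume $C\geq1$.

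Lemma~\ref{lem:delay} applies non-expansiveness to two points which need not be fixed. The theorem therefore does not cover operators that are only quasi-non-expansive, which are allowed in~\cite{CP1,CP2}. Nor does it cover time-varying operators, or blocks that choose which agent to query from the current state.

\section{An Optimal Asynchronous ADMM}
\label{sec:admm}

Assume now that $\tau_v\geq1$ for all $v$. Since iterations may be idle, this is a choice of time unit. We run the pairwise algorithm of~\cite{IBCH} on a star with center $o$ and set of leaves $V'$. There are two cases.
\begin{itemize}
\item If $b_v=\beta_v$ for all $v$, the center is an auxiliary node with cost $f_o=0$. We set $V'=V$ and $p_v=1/\tau_v$.
\item Otherwise, the center is the agent $o$ with $b_o<\beta_o$, and $f_o=h_o$. We set $V'=V\setminus\{o\}$ and $p_v=1/\max(\tau_v,\tau_o)$.
\end{itemize}
Let $R^2=\mu^{-1}\sum_{v\in V'}\beta_v/p_v^2$. In the first case $R=\Lambda$. In the second case $R\leq\Lambda$, because $p_v^{-2}\leq\tau_v^2+\tau_o^2$ and $b_o=\sum_{v\in V'}\beta_v$. For $v\in V'$, define
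\[
\mu_v=\frac{\beta_v}{p_v^2R^2},\qquad\kappa_v=1+p_v^2R^2,\qquad\rho_v=\mu_v\sqrt{\kappa_v},
\]
and $f_v=h_v+\frac{\mu_v}2\|\cdot\|^2$. The $\mu_v$ sum to $\mu$, so $f_o+\sum_{v\in V'}f_v$ is the objective of~\eqref{eq:pb}. Each $f_v$ is $\mu_v$-strongly convex with a $\kappa_v\mu_v$-Lipschitz gradient.

The edge $\{o,v\}$ carries a block $\zeta_v=(y_v,w_v)\in\oX^2$, with squared norm $\rho_v(\|y_v\|^2+\|w_v\|^2)$.
\smallskip

\noindent{\bf Asynchronous ADMM on a star}:
\noindent\hrulefill
\nopagebreak\\
\noindent Draw $\omega$ uniformly in $[0,1]$ and activate the leaves $v$ such that $p_v\geq\omega$. If there is one, the center computes
\[
x(o)=\argmin_x\ f_o(x)+\sum_{v\in V'}\frac{\rho_v}2\|x-w_v\|^2 .
\]
Each active leaf computes $x(v)=\prox_{f_v,\rho_v}(y_v)$, and its block is replaced by
\[
\oS_v(\zeta)=\Bigl(\frac{y_v-w_v}2+x(o),\ \frac{w_v-y_v}2+x(v)\Bigr).
\]
The estimate is $\hat x(\zeta)=x(o)$.

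\noindent\hrulefill
\smallskip

In the variables $\bar z_v=(y_v+w_v)/2$ and $\lambda_v(o)=-\lambda_v(v)=\rho_v(y_v-w_v)/2$, this is the edge update of~\cite[Sec.~VI]{IBCH} with one penalty per edge. Each agent $v$ receives one query with probability at most $1/\tau_v$, and none otherwise. The convergence proof uses only the marginals $p_v$. In the first case, if $\sum_vp_v=1$, one may thus activate exactly one edge per iteration as in~\cite{IBCH}.

\begin{theo}
\label{theo:upper}
If $\tau_v\geq1$ for all $v$, this scheme satisfies Assumptions~\ref{hyp:S} and~\ref{hyp:load}, and its operator is firmly non-expansive. It satisfies~\eqref{eq:rate} with $C=1$ and $r=1/(8H)$. In particular, $\lceil12H\rceil$ is a halving time.
\end{theo}
\begin{proof}
Assumption~\ref{hyp:load} follows from the query probabilities above. The operator $\oN=2\oS-\oI$ has blocks $(2x(o)-w_v,\ 2x(v)-y_v)$. Consider the convex function on $\oX^{V'}$ equal to $f_o(x)$ at $(x,\ldots,x)$ and to $+\infty$ elsewhere. The map $w\mapsto(2x(o)-w_v)_v$ is its reflected proximity operator for the squared norm $\sum_v\rho_v\|w_v\|^2$, and is therefore non-expansive for this norm.

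For the leaves we use~\cite[Th.~1]{GB}: if $f$ is $a$-strongly convex with a $\kappa a$-Lipschitz gradient, then $2\prox_{f,a\sqrt\kappa}-\oI$ is Lipschitz with constant $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The square of this constant is at most $1-1/\sqrt\kappa$. Hence $\oN$ is non-expansive, and $\oS$ is firmly non-expansive.

Define $\zeta^\star$ by
\[
y^\star_v=x^\star+\nabla f_v(x^\star)/\rho_v,\qquad
w^\star_v=x^\star-\nabla f_v(x^\star)/\rho_v .
\]
At this point $x(o)=x(v)=x^\star$, so $\zeta^\star\in\fix(\oS)$. For any $\zeta$, set $\tilde y_v=y_v-y^\star_v$, $\tilde w_v=w_v-w^\star_v$ and $u_v=2x(v)-y_v-w_v^\star$. We have $\|u_v\|^2\leq(1-1/\sqrt{\kappa_v})\|\tilde y_v\|^2$. By the parallelogram identity,
\begin{align*}
&\|\zeta-\zeta^\star\|^2-\|\oS(\zeta)-\zeta^\star\|^2\\
&=\tfrac12\bigl(\|\zeta-\zeta^\star\|^2-\|\oN(\zeta)-\zeta^\star\|^2\bigr)+\tfrac14\|\oN(\zeta)-\zeta\|^2\\
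&\geq\sum_{v\in V'}\rho_v\Bigl(\frac{\|\tilde y_v\|^2}{2\sqrt{\kappa_v}}+\frac{\|u_v-\tilde w_v\|^2}4\Bigr)\\
&\geq\sum_{v\in V'}\frac{\rho_v}{8\sqrt{\kappa_v}}\bigl(\|\tilde y_v\|^2+\|\tilde w_v\|^2\bigr).
\end{align*}
The last line uses $\|\tilde w_v\|^2\leq2\|\tilde y_v\|^2+2\|u_v-\tilde w_v\|^2$. Since $\sqrt{\kappa_v}\leq1+p_vR\leq p_vH$, the last sum is at least $\tn{\zeta-\zeta^\star}^2/(8H)$. Thus $\zeta^\star$ is the only fixed point, and~\eqref{eq:fejer} gives the rate. The halving time follows from $8\log4<12$.

It remains to check Assumption~\ref{hyp:S}{\it ii)}. The non-expansiveness of the proximity operator of the center gives $(\sum_v\rho_v)\|x(o)-x^\star\|^2\leq\sum_v\rho_v\|\tilde w_v\|^2\leq D(\zeta)^2$. On a normalized instance, $\|x^\star\|\leq n/\mu$ and $\|\nabla f_v(x^\star)\|\leq1+(\beta_v+\mu)n/\mu$. Hence $D(0)=\tn{\zeta^\star}$ is bounded independently of the instance and of $d$.
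\end{proof}

\section{Special Cases}
\label{sec:cons}

\subsection{Slow agents}

Let $\beta_v=\beta$ for all $v$, and denote by $\tau_{\max}$ and $\tau_{\rm rms}$ the maximum and the root mean square of the $\tau_v\geq1$. Then $H=\tau_{\max}+\tau_{\rm rms}\sqrt{\kappa-1}$, and Theorems~\ref{theo:main} and~\ref{theo:upper} give~\eqref{eq:rms}. Making every agent wait for the slowest one amounts to replacing each $\tau_v$ by $\tau_{\max}$. Within our class, the gain due to asynchrony is therefore of the order of
\[
\min\bigl(\sqrt\kappa,\ \tau_{\max}/\tau_{\rm rms}\bigr)\leq\sqrt n .
\]

\subsection{Total number of queries}

Consider a scheme satisfying Assumption~\ref{hyp:S}, with halving time $K$. Its loads are positive by~\eqref{eq:key}, so we may take $\tau_v=1/q_v$. H\"older's inequality gives $(\sum_vb_v^{1/3})^3\leq(\sum_vb_v\tau_v^2)(\sum_vq_v)^2$. By Theorem~\ref{theo:main}, the number of queries charged per halving satisfies
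\[
K\sum_vq_v\geq10^{-5}\Bigl(n+\frac1{\sqrt\mu}\Bigl(\sum_vb_v^{1/3}\Bigr)^{3/2}\Bigr).
\]
Theorem~\ref{theo:upper} attains this order when $1/\tau_v$ is the average of $1/n$ and $b_v^{1/3}/\sum_ub_u^{1/3}$.

For equal $\beta_v$, the right-hand side is at least $10^{-5}n\sqrt\kappa$. Likewise, a rate $r\leq\min_\ell p_\ell$ requires $r^{-1}\sum_vq_v\geq n\sqrt\kappa/409$. In comparison, Point-SAGA makes one query per iteration, and its mean squared error decays like $(1-r)^k$ with $1/r=O(n+\sqrt{n\kappa})$~\cite{Defazio}.

\subsection{Pairwise activation on a graph}

Finally, keep $\beta_v=\beta$ and consider the algorithm of~\cite{IBCH} on a connected graph $(V,E)$, with one uniformly chosen edge activated at a time. Assumption~\ref{hyp:S} holds. Indeed, the local estimate of any agent is Lipschitz in $\zeta$ and equals $x^\star$ at every fixed point, and routing the optimal gradients along a spanning tree gives a fixed point of bounded norm. By Example~\ref{ex:admm}, every load equals $1/|E|$. Whatever the penalty, any halving time is thus at least $10^{-5}|E|\sqrt\kappa$. On the complete graph this is of order $n^2\sqrt\kappa$ edge activations, whereas $O(n\sqrt\kappa)$ suffice on the star.

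\end{document}
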